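# Tight Generalization Rates for Region Optimized Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Region optimization trains a physics-informed neural network (PINN) on the loss averaged over a small box around each collocation point. For non-convex losses, Wu et al. (2024) bound the expected generalization error of $T$ steps of stochastic gradient descent on $n$ points by order $T/n$. Classical stability theory gives $\sqrt T/n$, with no benefit from the boxes. We determine the worst-case rate. For bounded smooth losses, step sizes $1/(\beta t)$ and boxes of relative volume $M$ and side at most $1/8$, the gap between the domain loss and the region training loss has order
$$R(T)=\frac1n\min\Big\{T^{1/2},\ (T/M)^{1/3},\ (n/M)^{1/2},\ n\Big\}.$$
The upper and lower bounds match without logarithmic factors, for exact and for Monte Carlo region gradients. When the training loss is read at the collocation points instead, the same rate holds for the Monte Carlo algorithm up to $T=n^{3/2}M^{-1/2}$, and for exact gradients we obtain an exponent strictly below $1/2$. For convex losses we replace the factor $1-M$ of Wu et al. by $\sin(\pi r)/(\pi r)$, where $r$ is the side of the box, and show that this is optimal within a factor of five.

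## 1 Introduction

PINNs [2] solve a partial differential equation by minimizing its residual at finitely many collocation points. The equation must hold on the whole domain, so a small training loss is useful only if it carries over to unsampled points.

Wu et al. [1] addressed this with *region optimization*, which replaces each point by a neighborhood, and with a Monte Carlo implementation called RoPINN. Their main theorem bounds the generalization error of stochastic gradient descent (SGD) on the region loss. In the non-convex case, the bound grows linearly in the number of steps, and the regions affect only its constant. It is therefore weaker than the $\sqrt T/n$ bound of Hardt, Recht and Singer [3], which holds without regions. This leaves open whether regions change the rate at all.

This paper shows that they do, and by how much. Stability analysis gives up on the $m$ points that SGD visits first and charges a constant for each. With regions, these points enter through a sum of independent densities, which cancel to order $\sqrt{m/M}$. Later points cost $T/m$ in total, and balancing the two terms gives $(T/M)^{1/3}$. An explicit loss shows that this cannot be improved.

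**Table 1.** Orders of the non-convex bounds. The domain dimension $D$ and the constants of the loss class are fixed.

| | Training loss at the points | Training loss on the regions |
|---|---|---|
| Wu et al. [1] | $T/n$ | $T/n$ |
| Hardt et al. [3] | $T^{1/2}/n$ | $T^{1/2}/n$ |
| This paper, exact gradients | $\min\{T^{1/2},(T/r)^{D/(2D+1)}\}/n$ | $R(T)$ |
| This paper, Monte Carlo | $R(T)$ if $T\le n^{3/2}M^{-1/2}$ | $R(T)$ |
| This paper, lower bound | $R(T)$ | $R(T)$ |

The contributions are as follows:

- We improve both parts of the main theorem of [1] under its own hypotheses. The non-convex part improves polynomially, also over [3].
- We prove lower bounds on the generalization error itself. They match the right column of Table 1 for all $n$, $T$ and $r\le1/8$.
- We show that the non-convex bounds hold for Monte Carlo sampling, without the gradient estimation penalty that appears in [1].

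## 2 Preliminaries

Let $u_\theta$ be a network meant to solve $\mathcal F(u)=0$ on a space-time domain $\Omega$ of dimension $D=d+1\ge2$. Write $\ell(\theta,y)$ for its loss at $y$, for example $\|\mathcal F(u_\theta)(y)\|^2$. As in [1, Appendix A.3], $\Omega$ is a torus, which we scale to $(\mathbb R/\mathbb Z)^D$. For $0<r\le1$, put $\Omega_r=[0,r]^D$ and $M=r^D$, and let $\mu_x$ be the uniform density on $x+\Omega_r$. The region loss and the domain loss are
$$\ell_r(\theta,x)=\int_\Omega\ell(\theta,y)\mu_x(y)\,dy,\qquad F(\theta)=\int_\Omega\ell(\theta,y)\,dy .$$
Draw points $x_1,\dots,x_n\in\Omega$, indices $i_1,i_2,\ldots\in\{1,\dots,n\}$ and offsets $\xi_1,\xi_2,\ldots\in\Omega_r$, all uniformly and independently. Starting from a fixed $\theta_0$, the *exact update* and the *sampled update* are
$$\theta_t=\theta_{t-1}-\alpha_t\nabla\ell_r(\theta_{t-1},x_{i_t}),\tag{1}$$
$$\theta_t=\theta_{t-1}-\alpha_t\nabla\ell(\theta_{t-1},z_t),\qquad z_t=x_{i_t}+\xi_t.\tag{2}$$
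Gradients are taken in $\theta$, and $\tau=\sum_{t\le T}\alpha_t$. Two groups of earlier results apply to $L$-Lipschitz, $\beta$-smooth losses. Appendix C covers other related work.

**Stability bounds.** Hardt et al. [3] bound the error by $2L^2\tau/n$ for convex losses. For bounded non-convex losses and $\alpha_t\le1/(\beta t)$, their Theorem 3.12 gives $O(\sqrt T/n)$. The region loss satisfies the same hypotheses, and this is the best previous non-convex rate we know of under them.

**Region bounds.** For update (1), Theorem 3.5 of [1] gives
$$(1-M)\frac{2L^2\tau}{n}\qquad\text{and}\qquad\frac Cn+\frac{2L^2(T-1)}{\beta(n-1)}-JLM^2\tag{3}$$
in the convex and non-convex cases, where $C$ bounds the loss. The number $J$ in their proof is at most $\frac{2LT}{\beta n}\sum_{t\ge2}t^{-2}$, so the second bound stays linear in $T$. For update (2), their Theorem 3.12 adds a term proportional to the largest gradient estimation error.

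## 3 Method

We first give upper and lower bounds for the exact update, and then treat the sampled update.

### 3.1 Region Optimization

**Generalization bound.** The training loss can be measured at the points, as in the formula of [1, Definition 3.1], or on the regions, which is the objective being minimized. The argument of [1] does not distinguish the two, so we treat both.

**Definition 3.1.** The expected generalization errors are
$$\mathcal E^{\rm pt}=\Big|\mathbb E\Big[F(\theta_T)-\frac1n\sum_{i}\ell(\theta_T,x_i)\Big]\Big|,\qquad
\mathcal E^{\rm reg}=\Big|\mathbb E\Big[F(\theta_T)-\frac1n\sum_{i}\ell_r(\theta_T,x_i)\Big]\Big|.$$

**Assumption 3.2.** The loss is jointly measurable and integrable in $y$. For every $y$, the function $\ell(\cdot,y)$ is $L$-Lipschitz and has a $\beta$-Lipschitz gradient.

We use the function $R$ from the abstract and the constants
$$\rho=\frac{\sin\pi r}{\pi r},\qquad\kappa=\min\Big\{1,\frac{L^2}{\beta C}\Big\}.$$

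**Theorem 3.3 (Region optimization).** Under Assumption 3.2, the exact update satisfies the following, in any parameter dimension.

(1) If $\ell$ is convex in $\theta$ and $\alpha_t\le2/\beta$, then
$$\mathcal E^{\rm pt}\le\rho\,\frac{2L^2\tau}{n},\qquad\mathcal E^{\rm reg}\le(1-M)\rho\,\frac{2L^2\tau}{n}.$$

(2) If $0\le\ell\le C$ and $\alpha_t\le1/(\beta t)$, then
$$\mathcal E^{\rm reg}\le3C\,R(\kappa T),\qquad
\mathcal E^{\rm pt}\le\frac{7C}{n}\min\Big\{(\kappa T)^{1/2},\ \Big(\frac{D\kappa T}{r}\Big)^{\frac{D}{2D+1}}\Big\}.$$

*Proof idea.* In (1), box averaging shrinks every nonconstant Fourier mode of the gradient by a factor of at most $\rho$. In (2), we control early points by cancellation and late points by stability. The full proof is in Appendix A.2.

Euler's product for the sine gives $\rho<1-r^2\le1-M$ for $0<r<1$. Thus part (1) is strictly better than (3). For fixed $r$, part (2) lowers the exponent of $T$ below $1/2$ for both errors.

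**Lower bound.** The next theorem shows how little room remains.

**Theorem 3.4 (Worst-case losses).** Fix $n,T\ge1$ and $L,\beta,C>0$. Each statement below holds for some initial point and some nonnegative loss satisfying Assumption 3.2.

(1) For any $r$ and any step sizes, there is a convex loss on which the exact update has $\mathcal E^{\rm pt}\ge\frac25\rho L^2\tau/n$ and $\mathcal E^{\rm reg}=\rho^2L^2\tau/n$.

(2) For $r\le1/8$ and $\alpha_t=1/(\beta t)$, there is a loss bounded by $C$ on which both updates have
$$\min\{\mathcal E^{\rm pt},\mathcal E^{\rm reg}\}\ge c_D\,\kappa C\,R(T),$$
where $c_D>0$ depends only on $D$.

*Proof idea.* The loss in (2) waits for $m$ steps and then records signed counts of the incoming points in $k$ cells. It encodes all $k$ counts in one short vector, which a saddle point stretches by a factor of order $T/m$. Every count can then be read back at constant scale, giving an error of order $\sqrt{mk}/n$. The full proof is in Appendix A.3.

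**Corollary 3.5 (Worst-case rate).** For the exact update, the worst-case $\mathcal E^{\rm pt}$ over convex losses lies between $\frac25$ and $2$ times $\rho L^2\tau/n$. For bounded losses with $\alpha_t=1/(\beta t)$ and $r\le1/8$, the worst-case $\mathcal E^{\rm reg}$ is $\Theta(C\,R(T))$, with constants depending only on $D$ and $\kappa$.

The formula for $R$ also tells us how large the regions must be. If $M\min\{\sqrt T,n\}\le1$, then $R(T)=\min\{\sqrt T,n\}/n$, the rate that [3] guarantees without regions. As $M\min\{\sqrt T,n\}$ tends to infinity, $R(T)$ becomes of strictly smaller order.

### 3.2 Practical Algorithm

**Monte Carlo approximation.** RoPINN avoids the region integral by drawing one offset, as in update (2). This does not worsen the non-convex rate.

**Theorem 3.6 (Region optimization with sampling).** Under Assumption 3.2, the sampled update satisfies the following.

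(1) If $\ell$ is convex in $\theta$ and $\alpha_t\le2/\beta$, both errors are at most $2(1-M)L^2\tau/n$.

(2) If $0\le\ell\le C$ and $\alpha_t\le1/(\beta t)$, both bounds of Theorem 3.3(2) hold. If also $\kappa T\le n^{3/2}M^{-1/2}$, then
$$\mathcal E^{\rm pt}\le(3+\sqrt{\mathsf b_D})\,C\,R(\kappa T),$$
where $\mathsf b_D$ is the $D$-th Bell number.

*Proof idea.* We couple the sampled points of two runs so that they coincide as often as possible. For the last bound, we use that a few samples from a box reveal little about its position. The full proof is in Appendix B.

By Theorem 3.4(2), both bounds involving $R$ are tight in order for $r\le1/8$. No gradient estimation term appears in either part.

## 4 Conclusion

Region optimization changes the worst-case generalization rate of SGD once the region volume exceeds the order of $\max\{T^{-1/2},1/n\}$. Beyond this threshold, the gap to the region training loss grows like $(T/M)^{1/3}/n$ and saturates at $(nM)^{-1/2}$. The same rate holds with a single Monte Carlo sample per step.

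## A Generalization Analysis in Section 3.1

### A.1 Proof for Auxiliary Lemmas

The averages $\ell_r$ and $F$ inherit the bounds, convexity and smoothness of $\ell$. In the lemmas and in Appendix A.2, we condition on the indices $i_1,\dots,i_T$ and average over them at the end. Write $I_m=\{i_1,\dots,i_m\}$, and let ${\rm TV}$ be half the $L^1$ distance.

In the convex setting put $\Lambda_t=1$. In the non-convex setting put $\Lambda_t=\prod_{s=t+1}^T(1+\beta\alpha_s)$. In the latter case $\beta\alpha_t\Lambda_t=\Lambda_{t-1}-\Lambda_t$, so $\alpha_t\le1/(\beta t)$ implies
$$\Lambda_t\le\frac{T+1}{t+1},\qquad\sum_{t=m+1}^T\alpha_t\Lambda_t=\frac{\Lambda_m-1}{\beta}\le\frac{T}{\beta(m+1)}.\tag{4}$$

We record three elementary facts.

First, let $f$ be $\beta$-smooth with values in $[0,C]$. Its values at $\theta\pm\nabla f(\theta)/\beta$ differ by at least $\|\nabla f(\theta)\|^2/\beta$, so
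$$\|\nabla f\|^2\le\beta C.\tag{5}$$
In the non-convex upper bounds we may therefore take $L^2=\kappa\beta C$.

Second, the boxes of two independent uniform points have expected intersection volume $M^2$. Hence
$$\mathbb E\,{\rm TV}(\mu_x,\mu_{x'})=1-M.\tag{6}$$

Third, expanding powers in falling factorials shows that $N\sim{\rm Bin}(t,1/n)$ satisfies
$$\mathbb EN^l\le\mathsf b_l\,(t/n)\max\{1,t/n\}^{l-1}.\tag{7}$$

**Lemma A.1 (Perturbation).** Let $\theta_t$ and $\tilde\theta_t$ start at the same point and take gradient steps on $f_t$ and $\tilde f_t$. Suppose each $f_t$ is $\beta$-smooth, and also convex in the convex setting. Then
$$\|\theta_T-\tilde\theta_T\|\le\sum_{t=1}^T\alpha_t\Lambda_t\,\|\nabla f_t(\tilde\theta_{t-1})-\nabla\tilde f_t(\tilde\theta_{t-1})\|.$$

*Proof.* The map ${\rm id}-\alpha_t\nabla f_t$ is $(1+\beta\alpha_t)$-Lipschitz. It is $1$-Lipschitz if $f_t$ is convex and $\alpha_t\le2/\beta$ [3]. Apply this map to both iterates, use the triangle inequality, and unroll. ∎

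**Lemma A.2 (Cancellation).** Let $\pi_i$, $i\in I$, be independent random probability densities with $\mathbb E\pi_i\equiv1$. Let $h:\Omega\to[0,C]$ be any random function, possibly dependent on them. Then
$$\Big|\mathbb E\sum_{i\in I}\int h\,(1-\pi_i)\Big|\le\frac C2\Big(\sum_{i\in I}\mathbb E\|\pi_i-1\|_2^2\Big)^{1/2}.$$

*Proof.* The function $g=\sum_i(1-\pi_i)$ has integral zero. So $|\int hg|=|\int(h-C/2)g|\le\frac C2\|g\|_2$. The cross terms in $\mathbb E\|g\|_2^2$ vanish by independence. ∎

A *summary* of $x_i$ is one of two things:

- a function of $x_i$ and fresh randomness, possibly constant (the empty summary);
- for the sampled update, the list of all $z_t$ with $t\le m$ and $i_t=i$.

Let $\pi_i$ be the conditional density of $x_i$ given its summary, and let $x_i'$ be a fresh draw from $\pi_i$. Let $\mathcal T_i$ be the set of steps with $i_t=i$, excluding those listed in a summary of the second kind.

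**Lemma A.3 (Resampling).** For either update and $h\in\{\ell,\ell_r\}$,
$$\big|\mathbb E[h(\theta_T,x_i')-h(\theta_T,x_i)]\big|\le2L^2\,\mathbb E\,{\rm TV}(\mu_{x_i},\mu_{x_i'})\sum_{t\in\mathcal T_i}\alpha_t\Lambda_t.$$

*Proof.* Define a second run $\tilde\theta$ that uses $x_i'$ at the steps in $\mathcal T_i$ and the same function as the first run at all other steps. For the sampled update, draw each pair $(z_t,\tilde z_t)$, $t\in\mathcal T_i$, independently from a maximal coupling of $\mu_{x_i}$ and $\mu_{x_i'}$.

Given the summary, $x_i$ and $x_i'$ are independent and identically distributed. Hence $(\tilde\theta_T,x_i)$ has the law of $(\theta_T,x_i')$, and the left side is at most $L\,\mathbb E\|\theta_T-\tilde\theta_T\|$.

At a step in $\mathcal T_i$, the gradient difference in Lemma A.1 is at most $2L\,{\rm TV}(\mu_{x_i},\mu_{x_i'})$ for the exact update. For the sampled update it is at most $2L\,\mathbf 1\{z_t\ne\tilde z_t\}$, which has the same expectation. At all other steps it is zero. ∎

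### A.2 Proof for the Upper Bounds (Theorem 3.3)

**Convex setting.** Averaging over the box multiplies the Fourier mode $e^{2\pi\mathrm i\nu\cdot y}$ by
$$\lambda_\nu=\prod_{j=1}^De^{\mathrm i\pi\nu_jr}\,\frac{\sin\pi\nu_jr}{\pi\nu_jr},\tag{8}$$
where factors with $\nu_j=0$ equal one. Since $|\sin lz|\le|l||\sin z|$ for integers $l$, we have $|\lambda_\nu|\le\rho$ for $\nu\ne0$. For fixed $\theta$ and uniform $x$, Parseval's identity gives
$$\mathbb E\|\nabla\ell_r(\theta,x)-\nabla F(\theta)\|^2\le\rho^2L^2.$$

Fix $i$, and let $\tilde\theta$ be the run that uses $F$ in place of $\ell_r(\cdot,x_i)$ whenever $i_t=i$. This run is independent of $x_i$. Lemma A.1 and the last display give
$$\mathbb E\|\theta_T-\tilde\theta_T\|\le\rho L\sum_{t:i_t=i}\alpha_t.$$
The functions $F-\ell(\cdot,x_i)$ and $F-\ell_r(\cdot,x_i)$ both have mean zero at $\tilde\theta_T$. The first is $2L$-Lipschitz. The second is $2(1-M)L$-Lipschitz, because $\|1-\mu_{x_i}\|_1=2(1-M)$. Averaging over $i$ proves part (1). ∎

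**Non-convex setting.** The following argument applies to both updates.

*Region error.* Fix $0\le m\le T$, and split
$$\sum_i\mathbb E[F(\theta_T)-\ell_r(\theta_T,x_i)]$$
according to whether $i\in I_m$.

The terms with $i\in I_m$ total at most $Cm$ in absolute value. By Lemma A.2 with $\pi_i=\mu_{x_i}$, they also total at most $\frac C2\sqrt{\min\{m,n\}/M}$.

For $i\notin I_m$, use Lemma A.3 with the empty summary. Then $\mathbb E\,\ell_r(\theta_T,x_i')=\mathbb EF(\theta_T)$, and the sets $\mathcal T_i$ are disjoint subsets of $\{m+1,\dots,T\}$. By (4) and (6),
$$\mathcal E^{\rm reg}\le\frac Cn\Big[\min\Big\{m,\ \frac12\sqrt{\frac{\min\{m,n\}}M}\Big\}+2(1-M)\kappa(\Lambda_m-1)\Big].\tag{9}$$
Recall that $\Lambda_m-1\le T/(m+1)$ and $\Lambda_T=1$. The bracket is therefore at most

- $3(\kappa T)^{1/2}$ for $m=\lfloor(\kappa T)^{1/2}\rfloor$;
- $\frac52(\kappa T/M)^{1/3}$ for $m=\lfloor(\kappa T)^{2/3}M^{1/3}\rfloor$;
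- $\frac12(n/M)^{1/2}$ for $m=T$.

Together with $\mathcal E^{\rm reg}\le C$, this gives $\mathcal E^{\rm reg}\le3C\,R(\kappa T)$.

*Point error.* The same split, using only the bound $Cm$ for $I_m$, gives
$$\mathcal E^{\rm pt}\le3C(\kappa T)^{1/2}/n.\tag{10}$$
Put $\Gamma=(D\kappa T/r)^{D/(2D+1)}$. If $\Gamma<1$, then $\kappa T<1$ and $(\kappa T)^{1/2}\le\Gamma$, so (10) suffices. Otherwise let $m=\lceil\Gamma\rceil\le2\Gamma$. We may assume $m\le T$, since at most $T$ points are visited, each costs at most $C/n$, and unvisited points cost nothing.

For $t>m$ define the nondecreasing sequence
$$\delta_t=\min\{1,\ m^{-1/D}(t/m)^{3/4}\}.$$
If $i$ is first visited at time $t>m$, summarize $x_i$ by $x_i+\zeta_i$, with $\zeta_i$ uniform on $[0,\delta_t]^D$. Then $\pi_i$ is uniform on a cube of side $\delta_t$. Give unvisited points the empty summary. For $i\notin I_m$ we have
$$\mathbb E[F(\theta_T)-\ell(\theta_T,x_i)]=\mathbb E\int\ell(\theta_T,\cdot)(1-\pi_i)+\mathbb E[\ell(\theta_T,x_i')-\ell(\theta_T,x_i)].\tag{11}$$

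Distinct points have distinct first visits, and $3D/4\ge3/2$. Therefore
$$\sum_{i\notin I_m}\|\pi_i-1\|_2^2\le\sum_{t>m}(\delta_t^{-D}-1)\le m\sum_{t>m}(t/m)^{-3/2}\le2m^2.$$
By Lemma A.2, the first terms in (11) total at most $Cm/\sqrt2$.

Shifting a box by $\zeta$ changes its density by at most $\|\zeta\|_1/r$ in TV. So a point first visited at time $t$ has $\mathbb E\,{\rm TV}(\mu_{x_i},\mu_{x_i'})\le D\delta_t/(3r)$. By (4), $\alpha_t\Lambda_t\le T/(\beta t^2)$. Lemma A.3 and the monotonicity of $\delta_t$ bound the total of the second terms by
$$\frac{2D\kappa CT}{3r}\sum_{t>m}\frac{\delta_t}{t^2}\le\frac{8D\kappa CT}{3r}\,m^{-1-1/D}\le\frac83C\Gamma.$$
Adding $Cm$ for the points in $I_m$ gives
$$n\mathcal E^{\rm pt}\le(1+2^{-1/2})Cm+\tfrac83C\Gamma\le7C\Gamma.\qquad∎$$

### A.3 Proof for the Lower Bounds (Theorem 3.4)

**Convex setting.** Identify $\mathbb R^2$ with $\mathbb C$. Put $g(y)=Le^{2\pi\mathrm i\nu\cdot y}$ with $\nu\ne0$, and $\theta_0=0$. Let $\ell(\theta,y)=\varphi(\langle\theta,g(y)\rangle)$, where $\varphi\ge0$ is convex, $0\le\varphi'\le1$, $\varphi''\le\beta/L^2$, and $\varphi'=1$ on $[-L^2\tau,\infty)$.

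All iterates have norm at most $L\tau$, and the loss is affine on that ball. Hence $\theta_T=-\lambda_\nu\sum_t\alpha_tg(x_{i_t})$. Independence of the points gives
$$\mathcal E^{\rm pt}=|{\rm Re}\,\lambda_\nu|\,L^2\tau/n,\qquad\mathcal E^{\rm reg}=|\lambda_\nu|^2L^2\tau/n.$$
If $r\le2/3$, take $\nu=(1,-1,0,\dots,0)$ for the point error. Then $\lambda_\nu=\rho^2\ge\frac25\rho$. If $r>2/3$, take $\nu=(1,0,\dots,0)$, for which $|{\rm Re}\,\lambda_\nu|=\rho|\cos\pi r|\ge\rho/2$.

For the region error take $\nu=(1,0,\dots,0)$, for which $|\lambda_\nu|^2=\rho^2$. Thus each of the two claims in part (1) is attained by a loss of this form, with the frequency $\nu$ chosen separately for each claim. ∎

**Non-convex setting.** We first take $\beta=1$ and $\alpha_t=1/t$. Below, $K$ denotes absolute constants that may change from line to line. Expectations include the indices unless stated otherwise.

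**Proposition A.4.** There are $B\ge1$ and $c>0$, depending only on $D$, with the following property. Let $q,m$ be positive integers and $k=q^D$, and suppose that
$$q\le\frac1{8r},\qquad k\le m\le n,\qquad Bm\sqrt{mk}\le T.\tag{12}$$
Then there are a $1$-smooth loss with $|\ell|\le K$ and an initial point for which both errors of both updates are at least $c\sqrt{mk}/n$.

*Proof.* We choose a small $\varepsilon$, then $B$, then a small $\eta$, each depending only on $D$. Put
$$\omega=\sqrt{mk},\qquad b=Bm/T,$$
so that $b\le1/\omega\le1$.

**Step 1: Features.** Divide $\Omega$ into $k$ cubes of side $1/q$. Let $\phi_j$ equal $+1$ and $-1$ on the two halves of the $j$-th cube, split along the first coordinate, and $0$ elsewhere. For $\zeta\in[-r,r]^D$,
$$\int\phi_j(y)\phi_j(y+\zeta)\,dy\ge(q^{-1}-4r)(q^{-1}-r)^{D-1}\ge2^{-D}/k.$$

Write $\phi=(\phi_j)_{j\le k}$ and $\bar\phi(x)=\int\phi\,\mu_x$. Let $\phi^t$ be $\bar\phi(x_{i_t})$ for the exact update and $\phi(z_t)$ for the sampled update. Let $\psi^i$ be $\phi(x_i)$ for the point error and $\bar\phi(x_i)$ for the region error. Given the indices, all these vectors are centered and have $\ell_1$ norm at most one. By Jensen's inequality and the last display,
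$$\mathbb E|\phi^t_j|^l\le\frac1k,\quad\mathbb E|\psi_j^i|^l\le\frac1k\quad(l\ge1),\qquad\mathbb E\langle\psi^{i_t},\phi^t\rangle\ge2^{-D}.\tag{13}$$

**Step 2: The encoding.** For $z\in\mathbb R^k$ define the unit vector
$$H(z)=\bigotimes_{j=1}^k\big(\cos(z_j/2),\ \sin(z_j/2)\big)\in(\mathbb R^2)^{\otimes k}.$$
Let $X_j$ swap the two basis vectors of the $j$-th factor. Then $\|X_j\|=1$ and
$$\langle H(z),X_jH(z)\rangle=\sin z_j.\tag{14}$$
Let $Y_j$ rotate the $j$-th factor by $\pi/2$. The vectors $\prod_{j\in S}Y_jH$, for $S\subseteq\{1,\dots,k\}$, are orthonormal. The derivatives of $H$ in a direction $e$ are
$$\partial_eH=\tfrac12\sum_je_jY_jH,\qquad\partial_e^2H=-\tfrac14\|e\|^2H+\tfrac12\sum_{j<l}e_je_lY_jY_lH.$$
So $\partial_eH\perp H$, and the first two derivatives of $H$ are bounded independently of $k$.

**Step 3: The loss.** Fix a smooth nondecreasing $\sigma$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth compactly supported $\iota$ that is the identity on $[-1,1]$, and apply it to vectors coordinatewise. Define
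$$\chi(s)=\sigma(s-1)-\sigma(s-3),\qquad\Psi(w)=\big(1-\sigma(2\|w\|-1)\big)w,$$
$$Z_j(w)=\sigma(\|w\|-2)\frac{\langle w,X_jw\rangle}{\|w\|^2},\qquad Z_j(0)=0.$$
Let $P(0)=V(0)=0$ and $P'(s)=\frac12\max\{0,\min\{s,1,7-s\}\}$. Let $V'$ be the continuous function on $[0,\infty)$ that

- equals $a/2$ for $a\in[0,b]$;
- equals $a-b/2$ on $[b,1]$;
- equals $1-b/2$ on $[1,4]$;
- decreases linearly to zero on $[4,6]$ and vanishes afterwards.

For $\theta=(s,v,w)\in\mathbb R\times\mathbb R^k\times(\mathbb R^2)^{\otimes k}$, set
$$\begin{aligned}\ell(\theta,y)={}&-P(s)-V(\|w\|)-\varepsilon\chi(s)\langle\iota(v),\phi(y)\rangle\\&-\varepsilon b^2\sigma(s-4)\langle\Psi(w/b),H(\omega v)\rangle-\eta\langle Z(w),\phi(y)\rangle.\end{aligned}\tag{15}$$
We call $s$ the clock, and the last three terms the *recording*, *encoding* and *readout* terms. The loss is affine in $\phi(y)$, so step $t$ of either update uses (15) with $\phi^t$ in place of $\phi(y)$.

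Clearly $|\ell|\le K$. The recording term has Hessian norm at most $K\varepsilon$. So does the encoding term, by Step 2 and $\max\{1,\omega\}\le1/b$. For $\|e\|_1\le1$ we have $\|\sum_je_jX_j\|\le1$, so $\langle Z(w),e\rangle$ has first and second derivatives bounded by $K$.

The Hessian of $V(\|w\|)$ has eigenvalues $V''(\|w\|)$ and $V'(\|w\|)/\|w\|$. There are two cases.

- If $\|w\|<b$ or $\|w\|>2$, these eigenvalues and $P''$ are at most $1/2$ in absolute value. So $\|\nabla^2\ell\|\le\frac12+K(\varepsilon+\eta)\le1$.
- If $b<\|w\|<2$, the encoding and readout terms vanish. The Hessian is block diagonal. Its $(s,v)$ block has norm at most $\frac12+K\varepsilon$, and its $w$ block has norm at most $1$.

The gradient is locally Lipschitz and these bounds hold almost everywhere. Hence $\ell$ is $1$-smooth.

**Step 4: The trajectory.** All statements in this step hold for every realization. Start from
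$$s_0=\prod_{t\le m}\big(1+\tfrac1{2t}\big)^{-1},\qquad v_0=0,\qquad w_0=0.$$
Then $s_m=1$, $v_m=0$ and $w_m=0$. Call an increment divided by $\alpha_t$ a *speed*. For positive integers $t_0$ and $l$,
$$\log(l/2)\le\sum_{t_0<t\le lt_0}\alpha_t\le\log l.$$
Choose integers $B_0=\lceil2e^{16}\rceil$ and $B_1=\lceil2e^{1/\varepsilon}\rceil$, and put
$$B=8B_0^2B_1,\qquad W=\{m+1,\dots,B_0m\}.$$

*Recording.* On $[1,5]$ the clock has speed $\frac12\pm K\varepsilon\ge\frac14$. On $[5,\infty)$ its speed is $P'\ge0$. So the clock is nondecreasing and $s_{B_0m}\ge5$. In particular, the recording term acts only at steps in $W$.

While $s_{t-1}<4$, the vector $w$ stays zero and
$$v_t=v_{t-1}+\varepsilon\alpha_t\chi(s_{t-1})\phi^t.\tag{16}$$
Here $\iota$ acts as the identity, because $\|v_t\|_1\le\varepsilon\log B_0\le1$. Let $v_*$ be the value of $v$ when the clock first reaches or passes $4$.

*Encoding.* From then on, the recording term is off. Write $a_t=\|w_t\|$ and $H_*=H(\omega v_*)$.

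Suppose $v=v_*$ and $w=aH_*$ with $0\le a\le2$. The gradient in $v$ vanishes, since $\Psi(w/b)$ is parallel to $H_*$ and $\partial_eH\perp H$. The negative gradient in $w$ is
$$\big[V'(a)+\varepsilon b\,\sigma(s-4)\,g'(a/b)\big]H_*,\qquad g(z)=z\big(1-\sigma(2z-1)\big).$$
For $a\le b/2$ we have $g'(a/b)=1$. For $b/2\le a\le b$ the bracket is at least $b/4-K\varepsilon b\ge\varepsilon b$. For $a\ge b$ it equals $V'(a)$.

By induction, $v_t=v_*$ and $w_t=a_tH_*$ with $a_t$ nondecreasing, until $a_t$ exceeds $2$. Once $s\ge5$, the speed of $a_t$ on $[0,b]$ is at least $\varepsilon b$. Hence $a_{t_1}\ge b$ at $t_1=B_0B_1m$.

*Amplification.* On $[1,3]$ the speed of $a_t$ is at least $\frac12-K\eta\ge\frac14$. For $\|w\|\ge3$ the readout gradient is orthogonal to $w$. So $a_t$ never decreases, the encoding term stays off after $t_1$, and $v_t=v_*$ up to time $T$.

On $[b,1]$ we have exactly
$$a_t-b/2=(1+1/t)(a_{t-1}-b/2).$$
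Let $t_2=\lfloor T/B_0\rfloor$. Then $t_2\ge t_1$ and $t_2\ge T/(2B_0)$. If $a_{t_2}<1$, we would get
$$a_{t_2}\ge\frac b2\cdot\frac{t_2+1}{t_1+1}\ge\frac{bt_2}{4t_1}\ge1,$$
a contradiction. The step sizes between $t_2$ and $B_0t_2\le T$ sum to at least $16$. Therefore $a_T\ge3$.

*Readout.* While $a_{t-1}\le2$, we have $a_t+b\le(1+1/t)(a_{t-1}+b)$. Thus $a_t\le bt/m\le1$ for all $t\le T_1:=\lfloor T/B\rfloor$. The readout term therefore acts only after $T_1$.

Each such step changes $w/\|w\|$ by at most $K\eta\alpha_t$, and $\sum_{T_1<t\le T}\alpha_t\le\log(2B)$. With (14) and $a_T\ge3$, this gives
$$|Z_j(w_T)-\sin(\omega v_{*,j})|\le K\eta\log(2B)\qquad\text{for all }j.\tag{17}$$

**Step 5: The record correlates with the data.** The recording term affects the clock, so we compare with an unperturbed clock. For $m\le t\le B_0m$, put
$$\hat s_t=1+\tfrac12\sum_{m<l\le t}\alpha_l,\qquad\hat v_t=\varepsilon\sum_{m<l\le t}\alpha_l\chi(\hat s_{l-1})\phi^l,$$
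and let $\hat v=\hat v_{B_0m}$. The sequence
$$\hat s_t+\varepsilon\sum_{m<l\le t}\alpha_l\chi'(s_{l-1})\langle v_{l-1},\phi^l\rangle$$
equals $s_t$ until both first reach or pass $4$. Afterwards both stay in $[4,\infty)$, where $\chi$ vanishes. Hence
$$|\chi(s_t)-\chi(\hat s_t)|\le K\varepsilon\sum_{l\in W}\alpha_l\|v_{l-1}\|.$$
Let $\Delta=\max_{m\le t\le B_0m}\|v_t-\hat v_t\|$. By (16), $\Delta\le K\varepsilon^2\big(\Delta+\sum_{l\in W}\alpha_l\|\hat v_{l-1}\|\big)$. For small $\varepsilon$ this yields
$$\Delta\le K\varepsilon^2\sum_{l\in W}\alpha_l\|\hat v_{l-1}\|.\tag{18}$$

Let $N_i$ count the steps in $W$ with $i_t=i$. By (7) and $m\le n$, we have $\mathbb E\sum_iN_i^4\le Km$. Cauchy–Schwarz gives $(\sum_iN_i^2)^2\le|W|\sum_iN_i^3$, whose expectation is at most $Km^2$.

Given the indices, each coordinate of $\hat v_t$ is a sum over $i$ of independent centered variables. By (13) and Minkowski's inequality, the $i$-th variable has $l$-th absolute moment at most $(\varepsilon N_i/m)^l/k$. Using $k\le m$, we obtain
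$$\mathbb E\|\hat v_t\|^2\le\frac{K\varepsilon^2}m,\qquad
\mathbb E\hat v_j^4\le\frac{K\varepsilon^4}{m^4}\Big(\frac{m^2}{k^2}+\frac mk\Big)\le\frac{K\varepsilon^4}{\omega^4}.$$
Then (18) gives $\mathbb E\Delta^2\le K\varepsilon^6/m$.

Put $A=\sum_{i:N_i\ge1}\psi^i$, so that $\mathbb EA_j^2\le Km/k$. The clock $\hat s_t$ crosses $[2,3]$, where $\chi=1$, in increments $\alpha_t/2\le1/4$. Hence $\sum_{t\in W}\alpha_t\chi(\hat s_{t-1})\ge1$, and (13) gives $\mathbb E\langle A,\hat v\rangle\ge2^{-D}\varepsilon$.

Now use $|\sin z-z|\le z^2$ and Cauchy–Schwarz, with the sine taken coordinatewise:
$$\begin{aligned}\mathbb E\langle A,\sin(\omega v_*)\rangle&\ge\omega\,\mathbb E\langle A,\hat v\rangle-\omega^2\sum_j\mathbb E\big[|A_j|\hat v_j^2\big]-\omega\,\mathbb E\big[\|A\|\Delta\big]\\&\ge\varepsilon\omega\,(2^{-D}-K\varepsilon)\ \ge\ 2^{-D-1}\varepsilon\omega.\end{aligned}\tag{19}$$
This fixes $\varepsilon$, and with it $B$.

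**Step 6: The error.** Since $\chi(s_T)=0$ and $\int\phi=0$, the signed error is
$$\frac\eta n\sum_i\mathbb E\langle\psi^i,Z(w_T)\rangle.$$
We have $\mathbb E\|A\|_1\le K\omega$. By (17) and (19), the terms with $N_i\ge1$ sum to at least $2^{-D-1}\varepsilon\omega-K\eta\omega\log(2B)$.

For the other terms, condition on the indices. If $N_i=0$, run the algorithm again with $x_i$ replaced by an independent copy and with the same offsets. The resulting $\tilde w_T$ is independent of $x_i$, so $\mathbb E\langle\psi^i,Z(\tilde w_T)\rangle=0$.

Steps using $i$ lie outside $W$. By Step 4, the gradient difference in Lemma A.1 at such a step is zero for $t\le T_1$ and at most $K\eta$ for $t>T_1$. Since $\langle\psi^i,Z(\cdot)\rangle$ is $K$-Lipschitz, (4) bounds the absolute total of these terms by
$$K\eta\sum_{T_1<t\le T}\alpha_t\Lambda_t\le K\eta B.$$
As $\omega\ge1$, the error is at least
$$\frac{\eta\omega}n\big(2^{-D-1}\varepsilon-K\eta B\big).$$
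Choosing $\eta$ small enough proves the proposition. ∎

**Choice of parameters.** Suppose $T'=T/B\ge1$. Set
$$k_0=\min\{\sqrt{T'},\ n,\ 8^{-D}/M\},\qquad m_0=\min\{n,\ (T'^2/k_0)^{1/3}\}.$$
Then $1\le k_0\le m_0$, since $r\le1/8$ and $k_0^4\le T'^2$. The integers $q=\lfloor k_0^{1/D}\rfloor$ and $m=\lfloor m_0\rfloor$ satisfy (12), and $mk\ge2^{-D-1}m_0k_0$. Moreover,
$$m_0k_0=\min\Big\{n\sqrt{T'},\ n^2,\ \frac{n}{8^DM},\ T',\ (T'n)^{2/3},\ \Big(\frac{T'}{8^DM}\Big)^{2/3}\Big\}.$$
The first and fifth entries are weighted geometric means of $T'$ and $n^2$, so they can be dropped. Thus $\sqrt{mk}/n$ is at least $R(T)$ times a constant depending only on $D$.

If $T<B$, take $k=1$, $v_0=0$ and $\ell(v,y)=-\varepsilon'\iota(v)\phi(y)$. Choose $\varepsilon'\le1/(1+\log B)$ small enough for $1$-smoothness. Then $v_T=\varepsilon'\sum_t\alpha_t\phi^t$. By (13), each error is at least $2^{-D}\varepsilon'^2/n$, while $R(T)\le\sqrt B/n$.

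**Rescaling.** Add a constant so that $0\le\ell\le C_0$, with $C_0$ absolute. Replace $\ell$ by $\beta\gamma^2\ell(\theta/\gamma,y)$, where $\beta\gamma^2C_0=\kappa C$. The new loss is $\beta$-smooth with values in $[0,\kappa C]$, so it is $L$-Lipschitz by (5). With step sizes $1/(\beta t)$ and initial point $\gamma\theta_0$, its iterates are $\gamma\theta_t$. All errors are multiplied by $\kappa C/C_0$, which proves Theorem 3.4(2). ∎

## B Algorithm Analysis in Section 3.2

### B.1 Proof for Region Optimization with Sampling (Theorem 3.6)

**Convex setting.** Apply Lemma A.3 to every $i$, with the empty summary and $\Lambda_t=1$. By (6), both errors are at most $2(1-M)L^2\tau/n$. ∎

**Non-convex setting.** The non-convex proof in Appendix A.2 covers both updates, so only the last claim remains.

Let $m=\lfloor(\kappa T)^{2/3}M^{1/3}\rfloor$. The hypothesis on $T$ gives $m\le n$. Condition on the indices, and summarize $x_i$ by its $N_i$ sampled points from the first $m$ steps. If $N_i=0$, then $\pi_i\equiv1$.

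Suppose $N_i=N\ge1$, and call the sampled points $z=(z^1,\dots,z^N)$. Then $\pi_i$ is uniform on $U(z)=\bigcap_l(z^l-\Omega_r)$, and $z$ has density $M^{-N}|U(z)|$. Hence
$$\mathbb E\|\pi_i\|_2^2=\mathbb E\frac1{|U(z)|}=M^{-N}\,\big|\{z:|U(z)|>0\}\big|.$$
If $|U(z)|>0$, then in each coordinate the $N$ values lie in an arc of length $r$ that starts at one of them. Such tuples have measure at most $Nr^{N-1}$ per coordinate. Therefore
$$\mathbb E\|\pi_i-1\|_2^2\le M^{-N}(Nr^{N-1})^D=N^D/M.$$

Apply (11) to every $i$. Bound the first terms by Lemma A.2, and the second terms by Lemma A.3 and (4). Averaging over the indices, Jensen's inequality and (7) give
$$\mathcal E^{\rm pt}\le\frac Cn\Big[\frac12\sqrt{\frac{\mathsf b_Dm}M}+\frac{2\kappa T}{m+1}\Big]\le\Big(2+\frac{\sqrt{\mathsf b_D}}2\Big)\frac Cn\Big(\frac{\kappa T}M\Big)^{1/3}.$$
In the stated range, $(\kappa T/M)^{1/3}\le(n/M)^{1/2}$. Combining this with (10) and $\mathcal E^{\rm pt}\le C$ finishes the proof. ∎

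## C Related Work

**Other stability results.** Refinements of [3] use data-dependent curvature [5], on-average stability and small risks [6], or homogeneous networks [17].

Zhang et al. [4] state a stability bound $16L^2\log(n)\,T^a/n^{1+a}$ for $T>n$ and step sizes $a/(\beta t)$, treating $a$ as a small constant. This formula cannot extend to the value $a=1$ used in [1]. At $T=2n$ it would give $O(\log n/n)$, whereas Theorem 3.4(2) gives an error of order at least $n^{-2/3}$ for the smooth Lipschitz loss $\ell_r$.

**Capacity-based bounds.** Region optimization is a form of vicinal risk minimization [7], which [8] analyzes through covering numbers. Other bounds for PINNs rely on quadrature estimates or on the complexity of the network class [14, 15, 16]. The upper bounds here assume no regularity in the input and no bound on the number of parameters.

**Sources of the techniques.** The split into early and late points and Lemma A.1 come from [3]. The overlap calculation (6) comes from [1]. Lemma A.2 is the standard variance estimate for kernel density estimators [9]. Redrawing data from their posterior is used in adaptive data analysis [10].

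Lower bounds that store the sample in the iterate are familiar from stochastic convex optimization [11, 12], and amplification along a concave quadratic appears in [4]. The map $H$ is the tensor product feature map of [13]. Here it makes $k$ counts readable at constant scale from a single unit vector.

## D Limitations

The rate of $\mathcal E^{\rm pt}$ is not settled in every regime. For the exact update with fixed $r$, we place the exponent of $T$ between $1/3$ and $D/(2D+1)$. For the sampled update, our matching upper bound is proved for $\kappa T\le n^{3/2}M^{-1/2}$. For both updates, the bounds also match whenever $M\min\{\sqrt T,n\}\le1$.

As in the main theorems of [1], the domain is a torus, the radius is fixed, and each step uses one collocation point. Adaptive radii and other optimizers are not analyzed. The exception is the bound $\mathcal E^{\rm reg}\le C/(2\sqrt{nM})$, which follows from Lemma A.2 for any training method.

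The lower bounds concern the loss class of Assumption 3.2, not a particular equation or architecture. The non-convex construction uses exponentially many parameters in $k$, and we have not optimized $c_D$.
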